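# Sharp Continuity of the Group Lasso Solution Path, With and Without Uniqueness

Claude

*Autonomous unpublished manuscript*

## Abstract

We find the sharp modulus of continuity of the group lasso solution path and determine when uniqueness can be dropped. Mishkin and Pilanci proved that the path is continuous under group general position and left the min-norm path open. We introduce a weaker condition which allows multiple solutions. Under it, an explicit path is locally Lipschitz for $\lambda>0$ and Hölder on $[0,\infty)$ with exponent $2^{q-1}/(2^q-1)$, where $q\ge1$ is the number of non-singleton groups. This exponent is optimal for every $q$, even under group general position. We then classify all problem sizes. A continuous path exists for all data if and only if there are at most two examples, at most two groups, or at most one non-singleton group. The min-norm path is continuous for all data only for the lasso, a single group, or a single example.

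## 1. Introduction

The group lasso (Yuan and Lin, 2006) selects features in blocks by penalizing the sum of the block norms. It also arises as the convex reformulation of two-layer gated ReLU networks (Mishkin et al., 2022). In both uses the regularization parameter $\lambda$ is tuned on a grid, so it matters how far the model can move between grid points.

Mishkin and Pilanci (2022, Theorem 8) prove that the solution is continuous in $\lambda$ under *group general position*, a condition which makes it unique. Later work gives local Lipschitz continuity for $\lambda>0$, again when the solution is unique. Two questions remain. How regular is the whole path, including the limit $\lambda\downarrow0$? And can solutions be chosen continuously when there are many?

This paper answers both questions. Theorem 7 weakens the hypothesis of the continuity theorem and strengthens its conclusion to a global Hölder bound with the best possible exponent. The path it uses maximizes a kernel matrix over the optimal set before minimizing the norm. Theorem 10 identifies exactly the problem sizes for which no hypothesis is needed. For all other sizes, there is a design on which every path jumps for an open set of targets. The same theorem answers the question about the min-norm path in the negative.

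### 1.1. Related Work

**The Lasso Path:** The lasso has a continuous, piecewise linear path (Osborne et al., 2000; Efron et al., 2004). Tibshirani (2013) extends this to non-unique solutions.

**The Group Lasso Path:** Mishkin and Pilanci (2023) describe the optimal set as a polytope and prove continuity on any interval where it is a single point. Nghia (2024) and Cui et al. (2024) characterize when the solution is single-valued and Lipschitz in the data near a positive $\lambda$. At $\lambda=0$, the recovery bounds of Fadili et al. (2023) give the rate $O(\sqrt\lambda)$ if the limiting solution is unique, and $O(\lambda)$ if it is a sharp minimizer. Our exponent exceeds $1/2$ for every $q$, and our examples show that $1/2$ is the best exponent independent of $q$.

**Techniques:** Lemma 11 is a version of the error bound of Wang and Pang (1994). Our lower bound adapts the chains of quadratic constraints that make such bounds tight (see also Sturm, 2000). Friedlander and Tseng (2007) derive regularization rates from error bounds, and the $\bar\lambda>0$ case of Proposition 2 is close to the estimates of Zhou and So (2017). The kernel matrices come from multiple kernel learning (Bach, 2008). The idea that curvature selects among Lagrange multipliers is classical (Bonnans and Shapiro, 2000).

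## 2. Notation

The features are partitioned into $m$ non-empty blocks, of which $q$ have size at least two. We write $X_i$ and $w_i$ for the columns and weights of block $i$, and set $Q_i=X_iX_i^\top$. Norms are Euclidean, vector inequalities are entrywise, and $\succeq$ is the semidefinite order. Define

$$\bar q=\max\{q,1\},\qquad \gamma=\frac{2^{\bar q-1}}{2^{\bar q}-1}.$$

Thus $\gamma=1,\frac23,\frac47,\frac8{15},\dots$ for $q=1,2,3,4,\dots$. Positive constants $c$ may change between lines. They may depend on the data and on a base point $\bar\lambda$, but not on $\lambda$.

## 3. The Group Lasso

For $X\in\mathbb R^{n\times d}$, $y\in\mathbb R^n$ and $\lambda>0$, the optimal set is

$$\mathcal W^*(\lambda)=\arg\min_w\ \tfrac12\|Xw-y\|^2+\lambda\sum_{i}\|w_i\|. \tag{1}$$

Projecting $y$ onto $\mathrm{Range}(X)$ changes the objective by a constant, so we assume $y\in\mathrm{Range}(X)$. At the endpoint we keep only the least-squares solutions of smallest penalty:

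$$\mathcal W^*(0)=\arg\min\Big\{\sum_i\|w_i\| : Xw=y\Big\}.$$

A *solution path* is a function with $w(\lambda)\in\mathcal W^*(\lambda)$ for all $\lambda\ge0$. We call it *regular* if it is locally Lipschitz on $(0,\infty)$ and

$$\|w(\lambda)-w(\lambda')\|\le c\,|\lambda-\lambda'|^\gamma\qquad\text{for all }\lambda,\lambda'\ge0 .$$

Our analysis uses the compact dual feasible set

$$\mathcal C=\{\theta\in\mathrm{Range}(X):\|X_i^\top\theta\|\le1\text{ for all }i\}.$$

For $\lambda>0$, let $\theta(\lambda)$ be the projection of $y/\lambda$ onto $\mathcal C$. Let $\theta(0)$ be the min-norm point of $\Theta=\arg\max_{\theta\in\mathcal C}y^\top\theta$. Set $u_i(\lambda)=X_i^\top\theta(\lambda)$ and $\hat y(\lambda)=y-\lambda\theta(\lambda)$, and define

$$\mathcal M(\lambda)=\Big\{\alpha\in\mathbb R^m_+:\ \sum_i\alpha_iX_iu_i(\lambda)=\hat y(\lambda),\quad \alpha_i=0\text{ if }\|u_i(\lambda)\|<1\Big\}.$$

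The following description is known for $\lambda>0$ (Mishkin and Pilanci, 2023) and is standard duality at $\lambda=0$.

**Proposition 1** *For $\lambda\ge0$, the map $\alpha\mapsto(\alpha_iu_i(\lambda))_i$ is a bijection from $\mathcal M(\lambda)$ to $\mathcal W^*(\lambda)$, with inverse $\alpha_i=\|w_i\|$. Every $\alpha\in\mathcal M(\lambda)$ satisfies*

$$\sum_i\alpha_i=S(\lambda):=\theta(\lambda)^\top\hat y(\lambda)=\max_{\theta\in\mathcal C}\theta^\top\hat y(\lambda)\le S(0).$$

We first bound how quickly solutions can leave a given optimal set. For a base point $\bar\lambda\ge0$, put

$$\eta=|\lambda-\bar\lambda|\ \text{ if }\bar\lambda>0,\qquad \eta=\lambda^\gamma\ \text{ if }\bar\lambda=0 .$$

**Proposition 2** *For any $X$ and $y$, the function $\theta$ is continuous on $[0,\infty)$. For every $\bar\lambda\ge0$, all $\lambda$ near $\bar\lambda$, and all $\alpha\in\mathcal M(\lambda)$,*

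$$\mathrm{dist}(\alpha,\mathcal M(\bar\lambda))+\sum_i\alpha_i\|u_i(\lambda)-u_i(\bar\lambda)\|\le c\,\eta .$$

This reduces regularity of a path to a pointwise estimate on its block norms.

**Lemma 3** *Let $\alpha(\lambda)\in\mathcal M(\lambda)$ be semi-algebraic. If $\|\alpha(\lambda)-\alpha(\bar\lambda)\|\le c\eta$ near every $\bar\lambda\ge0$, then the corresponding solution path is regular.*

The proofs are in Appendix A.

## 4. The Dominant Solution

Proposition 2 does not say which part of $\mathcal M(\bar\lambda)$ is approached by nearby solutions. We now identify a point that is approached from both sides. Proofs for this section are in Appendix B.

Fix a set $\mathcal J$ of blocks that contains every non-singleton block, and define the kernel matrix

$$K(\alpha)=\sum_{i\in\mathcal J}\alpha_iQ_i .$$

We call $\alpha\in\mathcal M(\lambda)$ *dominant* if $K(\alpha)\succeq K(\beta)$ for all $\beta\in\mathcal M(\lambda)$.

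**Assumption 4 (Dominance)** *For some choice of $\mathcal J$, every $\mathcal M(\lambda)$, $\lambda\ge0$, has a dominant point.*

Under this assumption the dominant points are exactly the maximizers of $\mathrm{tr}\,K$ over $\mathcal M(\lambda)$. We therefore define the *dominant solution*

$$w^\dagger(\lambda)=\text{the min-norm point of }\ \underset{w\in\mathcal W^*(\lambda)}{\arg\max}\ \sum_{i\in\mathcal J}\|X_i\|_F^2\,\|w_i\|. \tag{2}$$

Given $\theta(\lambda)$, it is computed by one linear and one quadratic program in $\alpha$.

Recall that $X$ is in *group general position* (GGP) if, for any $n+1$ or fewer blocks and any unit vectors $z_i$, the points $X_iz_i$ are affinely independent. Dominance covers GGP as well as several families with non-unique solutions.

**Proposition 5** *Assumption 4 holds in each of the following cases:*

1. *the solution is unique for all $\lambda\ge0$, as it is under GGP;*
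2. *$q\le1$;*
3. *$\mathrm{rank}(X)\le2$;*
4. *$X$ is obtained from a GGP design by appending blocks, each consisting of a subset of the columns of one original block.*

The reason dominance helps is that moves within the optimal set which increase the kernel remain available at nearby parameters.

**Lemma 6** *Fix $\bar\lambda\ge0$. The following holds for all $\lambda$ near $\bar\lambda$. Let $\delta$ be a difference of two points of $\mathcal M(\bar\lambda)$ with $K(\delta)\succeq0$. If $\alpha\in\mathcal M(\lambda)$ and $\alpha+\delta/2\ge0$, then $\alpha+\delta/2\in\mathcal M(\lambda)$.*

### 4.1. Sharp Continuity of the Solution Path

Combining Lemma 6 with Proposition 2 gives the upper bound in our main result.

**Theorem 7**

*(a) Under Assumption 4, the path $w^\dagger$ is locally Lipschitz on $(0,\infty)$ and $\gamma$-Hölder on $[0,\infty)$.*

*(b) For every $q\ge2$, there are a GGP design with $q$ blocks, all non-singleton, and a target whose unique path satisfies $\|w(\lambda)-w(0)\|\ge c\lambda^\gamma$ for all small $\lambda$.*

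For $q\le1$ we have $\gamma=1$, which no non-constant path can improve. The exponent is therefore optimal for every $q$. In particular, two blocks in GGP can produce a path that is not globally Lipschitz, in contrast to the lasso.

### 4.2. Arbitrary Designs

With two blocks, the kernels of two solutions differ by a multiple of $Q_1-Q_2$, which may be indefinite. A different mechanism applies here: the preference between the two blocks always vanishes to even order, so it is the same on both sides of a tie.

**Proposition 8** *If $m=2$, then every $(X,y)$ has a regular solution path.*

A single additional column destroys this parity.

**Proposition 9** *Let*

$$X_1=\begin{bmatrix}1&0\\0&1\\0&-1\end{bmatrix},\qquad X_2=\begin{bmatrix}4&1\\0&2\\-3&-3\end{bmatrix},\qquad X_3=\begin{bmatrix}0\\0\\1\end{bmatrix}.$$

*If $\min\{y_1,y_3\}>y_2>0$, then every solution path has different left and right limits at $\lambda=y_2$.*

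Together, these results settle every problem size.

**Theorem 10** *Fix $n$ and the block sizes.*

*(a) If $n\le2$, $m\le2$, or $q\le1$, then every $(X,y)$ has a regular solution path. Otherwise, there are a design and a non-empty open set of targets for which no solution path is continuous on $(0,\infty)$.*

*(b) If $n=1$, $m=1$, or $q=0$, then the min-norm path is regular for every $(X,y)$. Otherwise, there are a design and a non-empty open set of targets for which it is discontinuous at some $\lambda>0$.*

## 5. Conclusion

We have extended continuity of the group lasso path beyond unique solutions, found its worst-case Hölder exponent, and classified the problem sizes for which a continuous path always exists. Unlike for the lasso, minimizing the norm is not a safe way to break ties. With one non-singleton block the min-norm path can be discontinuous, while the dominant path is always globally Lipschitz.

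Assumption 4 is a sufficient condition, and we do not characterize the individual designs that admit continuous paths. We also do not treat the cone constraints that appear in convex reformulations of ReLU networks.

## Appendix A. The Group Lasso: Proofs

We use three standard facts.

- **Hoffman's bound** (Hoffman, 1952). For each matrix $A$ there is $c$ such that $\mathrm{dist}(x,\{x':Ax'\le b\})\le c\|(Ax-b)_+\|$ for all $x$ and all $b$ for which the set is non-empty.
- **The convex alternative** (Rockafellar, 1970, Theorem 21.1). If finitely many convex functions $h_i:\mathbb R^n\to\mathbb R$ are never simultaneously negative on a convex set, then $\sum_i\mu_ih_i\ge0$ on that set for some non-zero $\mu\ge0$.
- **Semi-algebraic functions** (see Bochnak et al., 1998). Functions defined by first-order formulas over the reals are semi-algebraic. A bounded semi-algebraic function of $t>0$ is, for small $t$, a convergent power series in $t^{1/N}$ for some integer $N$.

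**Proof of Proposition 1** Let $\lambda>0$. The first-order conditions for Eq. (1) say that $\theta=(y-Xw)/\lambda$ lies in $\mathcal C$ and that

$$w_i^\top X_i^\top\theta=\|w_i\|\quad\text{for all }i. \tag{3}$$

They imply $(Xw)^\top\theta'\le\sum_i\|w_i\|=(Xw)^\top\theta$ for all $\theta'\in\mathcal C$. Since $y/\lambda-\theta=Xw/\lambda$, this identifies $\theta$ as the projection $\theta(\lambda)$. So $w$ is optimal exactly when $Xw=\hat y(\lambda)$ and Eq. (3) holds at $\theta(\lambda)$.

The same is true at $\lambda=0$. Indeed, $y\mapsto\min\{\sum_i\|w_i\|:Xw=y\}$ is a norm on $\mathrm{Range}(X)$ with dual ball $\mathcal C$, so its value is $y^\top\theta(0)$.

Eq. (3) says that $w_i=\|w_i\|u_i(\lambda)$, with $w_i=0$ unless $\|u_i(\lambda)\|=1$. This gives the bijection and the formulas for $S$. Comparing objective values with a point of $\mathcal W^*(0)$ gives $S(\lambda)\le S(0)$. ■

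**Lemma 11** *Let $\mathcal P$ be a polyhedron and $\mathcal L$ a set of $k$ blocks such that $\mathcal S=\{\theta\in\mathcal P:\|X_i^\top\theta\|\le1,\ i\in\mathcal L\}$ is non-empty. Then $\mathrm{dist}(\theta,\mathcal S)\le c\,\mathrm{dist}(\theta,\mathcal P)^{2^{-k}}$ for all $\theta\in\mathcal C$.*

**Proof** We use induction on $k$, the case $k=0$ being trivial. Put $h_i(\theta)=\|X_i^\top\theta\|^2-1$. For $\theta\in\mathcal C$, let $\pi$ be its projection onto $\mathcal P$ and let $e=\|\theta-\pi\|$. Both are bounded, and $h_i(\pi)\le ce$.

Suppose some point of $\mathcal P$ has $h_i<0$ for all $i\in\mathcal L$. Moving $\pi$ a fraction $\min\{1,ce\}$ of the way to that point lands in $\mathcal S$, so $\mathrm{dist}(\theta,\mathcal S)\le ce$.

Otherwise, $G=\sum_{i\in\mathcal L}\mu_ih_i\ge0$ on $\mathcal P$ for some $\mu\ge0$ with an entry $\mu_j>0$. Fix $\theta^\circ\in\mathcal S$. It minimizes $G$ over $\mathcal P$ with value zero, so expanding the quadratic gives

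$$G(\theta')\ge\mu_j\|X_j^\top(\theta'-\theta^\circ)\|^2\quad\text{for all }\theta'\in\mathcal P .$$

Hence $\mathcal S\subseteq\mathcal P'=\{\theta'\in\mathcal P:X_j^\top\theta'=X_j^\top\theta^\circ\}$. Constraint $j$ holds throughout $\mathcal P'$, so the pair $(\mathcal P',\mathcal L\setminus\{j\})$ defines the same set $\mathcal S$. Since $G(\pi)\le ce$, Hoffman's bound gives $\mathrm{dist}(\theta,\mathcal P')\le c\sqrt e$. The inductive hypothesis completes the proof. ■

**Proof of Proposition 2** Write $\theta,u_i$ for the values at $\lambda$ and $\bar\theta,\bar u_i$ for those at $\bar\lambda$. Define

$$D=(\theta-\bar\theta)^\top\hat y(\lambda),\qquad \varepsilon=(\bar\theta-\theta)^\top\hat y(\bar\lambda).$$

Proposition 1 gives $\varepsilon\ge0$. Since $\|u_i\|=1$ whenever $\alpha_i>0$,

$$D=\sum_i\alpha_i(1-\bar u_i^\top u_i)=\tfrac12\sum_i\alpha_i\big(\|u_i-\bar u_i\|^2+1-\|\bar u_i\|^2\big)\ge0. \tag{4}$$

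We claim that $D+\varepsilon=(\theta-\bar\theta)^\top(\hat y(\lambda)-\hat y(\bar\lambda))$ is at most $c\eta^2$. If $\bar\lambda>0$, this holds because projections are non-expansive, so $\theta$ and $\hat y$ are Lipschitz near $\bar\lambda$.

Let $\bar\lambda=0$, so that $\varepsilon=y^\top(\bar\theta-\theta)$. Apply Lemma 11 with $\mathcal L$ the non-singleton blocks and

$$\mathcal P=\{\theta'\in\mathrm{Range}(X):\ y^\top\theta'\ge y^\top\bar\theta,\ \ |X_i^\top\theta'|\le1\text{ for }i\notin\mathcal L\}.$$

Then $\mathcal S=\Theta$, and Hoffman's bound gives $\mathrm{dist}(\theta,\mathcal P)\le c\varepsilon$. Since $\bar\theta$ has minimum norm in $\Theta$ and $\mathcal C$ is bounded,

$$\|\bar\theta\|^2-\|\theta\|^2\le c\,\mathrm{dist}(\theta,\Theta)\le c\,\varepsilon^{2^{-\bar q}}. \tag{5}$$

Therefore

$$D+\varepsilon=\lambda\theta^\top(\bar\theta-\theta)\le\tfrac\lambda2\big(\|\bar\theta\|^2-\|\theta\|^2\big)\le c\lambda(D+\varepsilon)^{2^{-\bar q}}.$$

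Rearranging gives $D+\varepsilon\le c\lambda^{2\gamma}$, as claimed. The same display shows that $\|\theta\|\le\|\bar\theta\|$ and $\varepsilon\to0$. Every limit point of $\theta(\lambda)$ as $\lambda\downarrow0$ is thus a min-norm point of $\Theta$, which proves continuity at zero.

Since $\alpha$ is bounded, Eq. (4) gives $\alpha_i\|u_i-\bar u_i\|\le c\eta$ for all $i$, and $\alpha_i\le c\eta^2$ when $\|\bar u_i\|<1$. Also $\|\hat y(\lambda)-\hat y(\bar\lambda)\|\le c\eta$. So $\alpha$ violates the linear constraints defining $\mathcal M(\bar\lambda)$ by at most $c\eta$, and Hoffman's bound finishes the proof. ■

**Proof of Lemma 3** The hypothesis and Proposition 2 give $\|w(\lambda)-w(\bar\lambda)\|\le c\eta$ near each $\bar\lambda$. The path is bounded and semi-algebraic, so on each side of $\bar\lambda$ it is a convergent series in a fractional power of $|\lambda-\bar\lambda|$. The estimate forces every non-constant term to have exponent at least $1$ if $\bar\lambda>0$, and at least $\gamma$ if $\bar\lambda=0$.

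Differentiating term by term shows that $w$ is Lipschitz near each $\bar\lambda>0$, and that $\|w'(\lambda)\|\le c\lambda^{\gamma-1}$ near zero. The latter bound integrates to $c|\lambda^\gamma-\lambda'^\gamma|\le c|\lambda-\lambda'|^\gamma$. Finally, $w(\lambda)=0$ for $\lambda\ge\max_i\|X_i^\top y\|$, so compactness gives the global bound. ■

## Appendix B. The Dominant Solution: Proofs

**Proof of Proposition 5**

(1) A unique point is dominant. If $\mathcal M(\lambda)$ has two points, then the vectors $X_iu_i$ with $\|u_i\|=1$ are linearly dependent. A minimal dependence involves at most $n+1$ of them. Its coefficients sum to zero because $\theta^\top X_iu_i=1$, which contradicts GGP.

(2) Let $\mathcal J$ be the set of non-singleton blocks. All kernels are then multiples of one positive semidefinite matrix, so a maximizer of the trace is dominant.

(3) Let $\mathcal J$ contain all blocks. If $\theta(\lambda)=0$, then $\mathcal M(\lambda)=\{0\}$. Otherwise, let $\delta$ be a difference of two points of $\mathcal M(\lambda)$. The symmetric matrix $K(\delta)$ has range inside $\mathrm{Range}(X)$ and annihilates the non-zero vector $\theta(\lambda)\in\mathrm{Range}(X)$. It thus has rank at most one and is semidefinite. The kernels are totally ordered, so a maximizer of the trace is dominant.

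(4) Let $\mathcal J$ contain all blocks. If block $j$ is taken from the original block $i$, then $Q_j\preceq Q_i$. When $\alpha_j>0$ we have $1=\theta^\top Q_j\theta\le\theta^\top Q_i\theta\le1$, so $\|u_i\|=1$ and $Q_i\theta=Q_j\theta$. Moving the weight $\alpha_j$ to block $i$ therefore stays in $\mathcal M(\lambda)$ and does not decrease $K$. Every point is thus dominated by one supported on the original blocks. By the argument in (1), there is only one such point. ■

**Proof of Lemma 6** With the notation of the proof of Proposition 2, define

$$h_i(\theta')=\tfrac12\big(\|X_i^\top\theta'\|^2-1\big)\ \text{ for }i\in\mathcal J,\qquad h_i(\theta')=\bar u_iX_i^\top\theta'-1\ \text{ for }i\notin\mathcal J .$$

Blocks outside $\mathcal J$ are singletons, so the second expression is a scalar. For every $i$ we have $h_i(\theta)\le0$, and equality implies $\|u_i\|=1$ and $\nabla h_i(\theta)=X_iu_i$.

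By continuity of $\theta(\cdot)$, when $\lambda$ is close to $\bar\lambda$ every singleton block with $|u_i|=1$ has $u_i=\bar u_i$. Hence $\alpha_ih_i(\theta)=0$ for all $i$.

The quadratic $\sum_i\delta_ih_i$ vanishes at $\bar\theta$, and so does its gradient $\sum_i\delta_iX_i\bar u_i$. Consequently

$$\sum_i\delta_ih_i(\theta')=\tfrac12(\theta'-\bar\theta)^\top K(\delta)(\theta'-\bar\theta)\ge0\quad\text{for all }\theta'. \tag{6}$$

Put $\alpha'=\alpha+\delta/2$. Eq. (6) gives $\sum_i\alpha_i'h_i(\theta)\ge0$, while each term is non-positive. So all terms vanish. It follows that $\theta$ minimizes the function in Eq. (6), whence $\sum_i\delta_i\nabla h_i(\theta)=0$. We conclude that $\|u_i\|=1$ whenever $\alpha_i'>0$, and that

$$\sum_i\alpha_i'X_iu_i=\sum_i\alpha_i'\nabla h_i(\theta)=\sum_i\alpha_i\nabla h_i(\theta)=\hat y(\lambda).\qquad■$$

### B.1. Sharp Continuity of the Solution Path: Proofs

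**Proof of Theorem 7(a)** Let $\alpha(\lambda)$ be the vector of block norms of $w^\dagger(\lambda)$. It is the min-norm point of the convex set of dominant points, and it is semi-algebraic by Eq. (2). Fix $\bar\lambda\ge0$. We claim that, for $\lambda$ near $\bar\lambda$,

$$\beta\in\mathcal M(\bar\lambda),\quad\beta\le2\alpha(\lambda)\quad\Longrightarrow\quad\|\alpha(\bar\lambda)-\beta\|\le\|\alpha(\lambda)-\beta\|. \tag{7}$$

Let $\delta=\alpha(\bar\lambda)-\beta$. Then $K(\delta)\succeq0$ and $\alpha(\lambda)+\delta/2\ge0$, so Lemma 6 gives $\alpha(\lambda)+\delta/2\in\mathcal M(\lambda)$. Dominance of $\alpha(\lambda)$ forces $K(\delta)=0$. Thus $\alpha(\lambda)+\delta/2$ is dominant at $\lambda$, and $\beta$ is dominant at $\bar\lambda$.

The min-norm property at the two parameters gives $\alpha(\lambda)^\top\delta\ge0\ge\alpha(\bar\lambda)^\top\delta$. Hence

$$\|\delta\|^2=(\alpha(\bar\lambda)-\beta)^\top\delta\le(\alpha(\lambda)-\beta)^\top\delta ,$$

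and Cauchy–Schwarz proves Eq. (7).

Suppose $\lambda_k\to\bar\lambda$ and $\alpha(\lambda_k)\to\beta$. Then $\beta\in\mathcal M(\bar\lambda)$ by Proposition 2, and $\beta\le2\alpha(\lambda_k)$ for large $k$. Eq. (7) gives $\beta=\alpha(\bar\lambda)$. Since $\alpha$ is bounded, it is continuous at $\bar\lambda$.

For $\lambda$ near $\bar\lambda$, the polyhedron $\{\beta\in\mathcal M(\bar\lambda):\beta\le2\alpha(\lambda)\}$ therefore contains $\alpha(\bar\lambda)$. Its constraint matrix does not depend on $\lambda$. By Proposition 2, $\alpha(\lambda)$ violates its constraints by at most $c\eta$. Hoffman's bound provides a point $\beta$ of this polyhedron with $\|\alpha(\lambda)-\beta\|\le c\eta$. Eq. (7) now gives $\|\alpha(\lambda)-\alpha(\bar\lambda)\|\le2c\eta$, and Lemma 3 applies. ■

**Proof of Theorem 7(b)** Let $k=q-1$ and $n=2k+1$. Write $\theta=(a,f_1,\dots,f_k,g_1,\dots,g_{k-1},b)$, and set $g_0=0$ and $g_k=a-b$. The linear forms $a,f_1,\dots,f_k,g_1,\dots,g_k$ are a basis of the dual space. Define the target and blocks $0,\dots,k$ by

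$$y^\top\theta=a,\qquad X_0^\top\theta=(a,f_1,\dots,f_k),\qquad X_i^\top\theta=(a-nf_i-g_{i-1},\ g_i)\quad(1\le i\le k).$$

This design has full row rank.

*Group general position.* Let $Xh=0$ with $h\ne0$, and write $h_i=(s_i,t_i)$ for $i\ge1$. Comparing coefficients of the basis forms in $\theta^\top Xh=0$ gives

$$t_i=s_{i+1}\ \ (\text{with }s_{k+1}=0),\qquad h_0=\Big(-\sum_is_i,\ ns_1,\dots,ns_k\Big).$$

Thus $s\ne0$ and

$$\sum_{i\ge1}\|h_i\|\le2\sqrt k\,\|s\|<n\|s\|\le\|h_0\|.$$

Any non-trivial relation $\sum_i\beta_iX_iz_i=0$ with unit vectors $z_i$ therefore has $|\beta_0|>\sum_{i\ge1}|\beta_i|$. Its coefficients cannot sum to zero, so GGP holds.

*The endpoint.* On $\mathcal C$ we have $a\le1$. Equality forces $f=0$, and then $g_1=\dots=g_k=0$ in turn. So $\theta(0)$ has $a=b=1$ and all other coordinates zero, and $\|\theta(0)\|^2=2$. The solution $w(0)$ is supported on block $0$, where it equals the unit vector $u_0(0)=(1,0,\dots,0)$.

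*The rate.* For small $x>0$, consider the point $\theta_x$ with

$$a=\sqrt{1-x^2},\qquad f_1=x,\qquad f_i=0\ \ (i\ge2),\qquad g_i=x^{2^{-i}}\ \ (1\le i\le k).$$

It lies in $\mathcal C$. Block $0$ has norm one, block $1$ has squared norm at most $(1-nx)+x$, and block $i\ge2$ has squared norm at most $(1-g_{i-1})+g_i^2=1$. For small $x$ we also have $a\ge1-x^2$ and

$$\|\theta_x\|^2=1+\sum_{i=1}^{k-1}g_i^2+(a-g_k)^2\le2-x^{2^{-k}}.$$

Choose $x=(\lambda/4)^\gamma$, so that $\lambda=4x^{2-2^{-k}}$, and let $\varepsilon=1-y^\top\theta(\lambda)\ge0$. Since $\theta(\lambda)$ maximizes $y^\top\theta-\frac\lambda2\|\theta\|^2$ over $\mathcal C$, comparison with $\theta_x$ gives

$$\tfrac\lambda2\big(2-\|\theta(\lambda)\|^2\big)\ge\varepsilon-x^2+\tfrac\lambda2x^{2^{-k}}\ge x^2 .$$

Combining this with Eq. (5) yields $\varepsilon^{2^{-q}}\ge cx^2/\lambda$. As $x^2/\lambda=\frac14(x^2)^{2^{-q}}$, we obtain $\varepsilon\ge cx^2$.

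For small $\lambda$, block $0$ is active by part (a), so $u_0(\lambda)=w_0(\lambda)/\|w_0(\lambda)\|$. Therefore

$$\sqrt{2\varepsilon}=\|u_0(\lambda)-u_0(0)\|\le2\|w_0(\lambda)-w_0(0)\|.$$

We conclude that $\|w(\lambda)-w(0)\|\ge c\lambda^\gamma$. ■

### B.2. Arbitrary Designs: Proofs

**Proof of Proposition 8** We may assume $y\ne0$. For $\lambda>0$ and $\alpha\ge0$, put $\theta_\alpha=(\lambda I+\alpha_1Q_1+\alpha_2Q_2)^{-1}y$. The function $\alpha\mapsto y^\top\theta_\alpha+\alpha_1+\alpha_2$ is convex, with partial derivatives $1-\|X_i^\top\theta_\alpha\|^2$. The weights $w_i=\alpha_iX_i^\top\theta_\alpha$ have residual $\lambda\theta_\alpha$. Comparing optimality conditions with Eq. (3) shows that $\mathcal M(\lambda)$ is the set of minimizers of this function over $\alpha\ge0$.

Let $\Delta=Q_1-Q_2$ and

$$F_y(\sigma,p)=y^\top(\sigma I+Q_2+p\Delta)^{-1}y,\qquad\sigma>0,\quad p\in[0,1].$$

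All points of $\mathcal M(\lambda)$ have sum $S(\lambda)$. Whenever $S(\lambda)>0$, it follows that

$$\mathcal M(\lambda)=\big\{S(\lambda)(p,1-p):\ p\text{ minimizes }F_y(\lambda/S(\lambda),\cdot)\big\}. \tag{8}$$

We construct a semi-algebraic, locally Lipschitz choice of minimizer $p(\sigma)$ with $p(\sigma)=p_0+O(\sigma^\gamma)$ as $\sigma\downarrow0$.

*Positive $\sigma$.* Put $B=\sigma I+Q_2$, $R=(B+p\Delta)^{-1}$ and $z(\sigma)=\Delta B^{-1}y$. The identities

$$R=B^{-1}-pB^{-1}\Delta B^{-1}+p^2B^{-1}\Delta R\Delta B^{-1},\qquad\Delta=\Delta\Delta^+\Delta$$

give

$$F_y(\sigma,p)-F_y(\sigma,0)=z^\top Hz,\qquad H=p^2R-p\Delta^+.$$

Using $\partial_pR=-R\Delta R$ and $I-p\Delta R=BR$, we find $\partial_p^2H=2(BR)^\top R(BR)\succ0$.

If $z\equiv0$, take $p\equiv0$; this has all the required properties. Otherwise the rational function $z$ has finitely many zeros. Near any $\bar\sigma>0$, write $z=(\sigma-\bar\sigma)^\ell\zeta(\sigma)$ with $\ell\ge0$ and $\zeta(\bar\sigma)\ne0$. Then

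$$F_y(\sigma,p)-F_y(\sigma,0)=(\sigma-\bar\sigma)^{2\ell}\,\zeta^\top H\zeta .$$

The prefactor is non-negative on both sides of $\bar\sigma$. The function $\zeta^\top H\zeta$ is smooth, and strongly convex in $p$ uniformly near $\bar\sigma$. Its minimizer over $[0,1]$ is therefore Lipschitz near $\bar\sigma$ and minimizes $F_y(\sigma,\cdot)$. Off the zeros of $z$ it is the only minimizer. These local choices thus agree and define a semi-algebraic, locally Lipschitz function $p(\sigma)$.

*The limit $\sigma\downarrow0$.* Suppose $z\not\equiv0$. The map $\lambda\mapsto\lambda/S(\lambda)$ is continuous near zero and comparable to $\lambda$, because $S(0)>0$. If $\mathcal M(0)$ is a single point, then Eq. (8) and Proposition 2 give $p(\sigma)=p_0+O(\sigma^\gamma)$.

Otherwise, two points of $\mathcal M(0)$ differ by a non-zero multiple of $(1,-1)$, so $\Delta\theta(0)=0$. The non-zero vector $y'=S(0)\theta(0)\in\mathrm{Range}(X)$ then satisfies $y=(Q_2+p\Delta)y'$ for every $p$. Hence

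$$F_y(\sigma,p)=y^\top y'-\sigma\|y'\|^2+\sigma^2F_{y'}(\sigma,p).$$

The targets $y$ and $y'$ give the same minimizers in $p$, so we may repeat the argument with $y'$.

This process stops. If it did not, then $F_y(\sigma,p)-F_y(\sigma,0)=O(\sigma^{2j-1})$ for every $j$ and each fixed $p$. Being rational in $\sigma$, this difference would vanish identically, contradicting strict convexity where $z\ne0$. So we reach a target for which $\mathcal M(0)$ is a single point, and the estimate on $p$ follows.

*The path.* Set $p(0)=p_0$. Define $\alpha(\lambda)=S(\lambda)(p,1-p)$ with $p=p(\lambda/S(\lambda))$ when $S(\lambda)>0$, and $\alpha(\lambda)=0$ otherwise. Proposition 2 gives $|S(\lambda)-S(\bar\lambda)|\le c\eta$. Together with the properties of $p$, this gives $\|\alpha(\lambda)-\alpha(\bar\lambda)\|\le c\eta$ near every $\bar\lambda\ge0$. When $S(\bar\lambda)=0$, only $p\in[0,1]$ is needed.

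Finally, $\alpha(\lambda)\in\mathcal M(\lambda)$ for $\lambda>0$ by Eq. (8), and at $\lambda=0$ by Proposition 2. Lemma 3 completes the proof. ■

**Proof of Proposition 9** Let $\bar\lambda=y_2$ and $\bar\theta=(1,1,1)$. Then $\bar u_1=\bar u_2=(1,0)$ and $\bar u_3=1$, and the vectors $X_i\bar u_i$ are $(1,0,0)$, $(4,0,-3)$ and $(0,0,1)$. The vector $y-\bar\lambda\bar\theta$ is a non-negative combination of them. The first-order conditions thus give $\theta(\bar\lambda)=\bar\theta$ and

$$\mathcal M(\bar\lambda)=\{\alpha\ge0:\ \alpha_1+4\alpha_2=y_1-y_2,\ \ \alpha_3=y_3-y_2+3\alpha_2\}.$$

This is a non-degenerate segment, with $\alpha_2=0$ only at one endpoint and $\alpha_1=0$ only at the other.

Let $\lambda\ne\bar\lambda$ be close to $\bar\lambda$ and let $\alpha\in\mathcal M(\lambda)$. By Proposition 2, $\alpha_3>0$ and $\alpha_1+\alpha_2>0$. Hence $\theta(\lambda)=(1+x,1+z,1)$, with $x,z\to0$ as $\lambda\to\bar\lambda$. The quantities $h_i=\|u_i\|^2-1$ satisfy $\max\{h_1,h_2\}=0$, and

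$$h_1=x(2+x)+z^2,\qquad h_2=x(8+17x+4z)+4z^2,\qquad h_2-4h_1=x(13x+4z).$$

Whichever of $h_1,h_2$ vanishes, we get $x=-(\frac12+o(1))z^2$. The second row of $y-\lambda\theta=Xw$ reads

$$y_2-\lambda=(\lambda+\alpha_1+4\alpha_2)z+2\alpha_2x .$$

So $z$ is non-zero with the sign of $y_2-\lambda$, and $h_2-4h_1$ has the opposite sign.

If $\lambda<y_2$, then $h_2<4h_1\le0$, which forces $\alpha_2=0$. If $\lambda>y_2$, then $4h_1<h_2\le0$, which forces $\alpha_1=0$. By Proposition 2, every path tends to one endpoint of $\mathcal W^*(\bar\lambda)$ from the left and to the other from the right. ■

**Proof of Theorem 10** Zero columns receive zero weight in every solution, and zero rows change the objective by a constant. Counterexamples therefore extend to larger sizes by padding $X$ with zeros, with arbitrary new target entries.

(a) If $n\le2$ or $q\le1$ (which includes $m=1$), apply Proposition 5 and Theorem 7(a). If $m=2$, apply Proposition 8. Otherwise $n\ge3$, $m\ge3$ and $q\ge2$, so we can pad the design in Proposition 9.

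(b) If $m=1$, then $\mathcal M(\lambda)=\{S(\lambda)\}$. If $q=0$, take $\mathcal J=\emptyset$. If $n=1$, the argument for Proposition 5(3) gives $K(\delta)=0$. In each case every solution is dominant, so $w^\dagger$ is the min-norm path and Theorem 7(a) applies.

Otherwise $n\ge2$, $m\ge2$ and $q\ge1$, and we can pad the design

$$X_1^\top\theta=(\theta_1,\ \theta_2-\theta_1),\qquad X_2^\top\theta=\theta_1 .$$

Let $y_1>y_2>0$. At $\lambda=y_2$ we have $\theta=(1,1)$ and $\mathcal M(\lambda)=\{\alpha\ge0:\alpha_1+\alpha_2=y_1-y_2\}$. The min-norm solution has $\alpha_2=(y_1-y_2)/2>0$.

Conversely, suppose a solution at some $\lambda>0$ has $\alpha_2>0$. Then $|\theta_1|=1$, and the constraint for block $1$ forces $\theta=\pm(1,1)$. The second row of $y-\lambda\theta=Xw$ becomes $y_2=\pm\lambda$, so $\lambda=y_2$. The second block of the min-norm path is therefore non-zero at $\lambda=y_2$ and zero at every other positive $\lambda$, so the path is discontinuous. ■
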